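# A Cycle Basis Markov Chain on the Grid That Mixes in Quasi-Polynomial Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partition function of the zero-field ferromagnetic Ising model is a sum over even subgraphs in which each edge has weight $\lambda\in(0,1]$. Streib and Streib proposed sampling these subgraphs by repeatedly adding elements of a cycle basis, and showed that many bases need exponential time when $\lambda$ is small. For grids of dimension three or more, it has remained open whether some basis avoids this at all temperatures.

We show that one does. For the non-periodic $d$-dimensional grid on $n$ vertices, we give a basis of 4-cycles whose chain mixes in time $(n/\lambda)^{C\log n}$ for every $\lambda\in(0,1]$, where $C$ depends only on $d$. The bound is quasi-polynomial rather than polynomial, and it includes the critical point. It follows that Glauber dynamics for three-dimensional $\mathbb Z_2$ lattice gauge theory, in a box with plus boundary condition, mixes in time $n^{O(\log n)}$ at every fixed temperature. At and above the critical value of $\lambda$, we obtain the same bound for any prescribed set of odd vertices, and for the chain of all 4-cycles within each homology class of the torus.

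## 1 Introduction

The high-temperature expansion turns the zero-field ferromagnetic Ising model on a graph into a distribution on its even subgraphs, in which $Y$ has probability proportional to $\lambda^{|Y|}$. The chain of Jerrum and Sinclair [15] and the worm algorithm [24, 7] both sample this distribution in polynomial time, and both pass through subgraphs with odd vertices. Streib and Streib [27] asked what can be done using even subgraphs alone. Their chain $\mathcal M(\mathcal B)$ proposes to add a random element of a cycle basis $\mathcal B$. For small $\lambda$, they proved exponential lower bounds for all fundamental bases of grids and for all bases of the two-dimensional torus. They suggested that additional short cycles might remove these bottlenecks.

On the planar grid, the chain of the facial basis is Glauber dynamics for the dual Ising model with plus boundary. This mixes in polynomial time at high temperature [21] and at criticality [19]. At low temperature, Lubetzky, Martinelli, Sly and Toninelli [18], building on [22], proved a quasi-polynomial bound, which Ganguly and Gheissari [10] recently made polynomial. The critical and low-temperature proofs depend on planarity and on monotonicity of the spin system.

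In three dimensions, adding 4-cycles is the Glauber dynamics of Wegner's $\mathbb Z_2$ gauge theory [28], which is not monotone. Much less is known for $d\ge3$. Dobrushin's condition gives fast mixing for $\lambda$ near 1 (see [20]), and spatial mixing holds above the critical value $\lambda_c$ [13]. For small $\lambda$, Bergamaschi, Gheissari and Liu [4] proved rapid convergence of a block dynamics started from the empty subgraph. They posed worst-case mixing in a box as a generalization of the Lifshitz conjecture. On the torus, the gauge dynamics is exponentially slow for small $\lambda$ [26, 20]. For $d\geq3$, we know of no earlier worst-case bound of the form $\exp(n^{o(1)})$ at any fixed $\lambda\le\lambda_c$.

In this paper we prove a quasi-polynomial bound in every dimension and at every temperature, by a single argument. We show that 4-cycles can simulate the worm algorithm, by joining the two odd vertices of the worm with a suitably chosen random path.

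Section 2 gives background, and Section 3 defines the basis and states our results. In Section 4 we estimate the two-point function in a box, uniformly in the temperature. Section 5 contains the proofs of the mixing bounds, and Section 6 lists open questions.

## 2 Preliminaries

**2.1 The Ising model.** Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges, and let $0<\lambda\le1$. A subgraph $Y$, viewed as an edge set, has weight $w(Y)=\lambda^{|Y|}$. For a finite graph $H$, let $\mathcal E_A(H)$ be the set of its subgraphs whose set of odd vertices is $A$, and let $Z_A(H)$ be their total weight. We omit $H$ when $H=G$, and write $\mathcal E=\mathcal E_\emptyset$. The symbol $\oplus$ denotes symmetric difference, and we abbreviate $\{x\}$ to $x$. The *two-point function*
$$g_H(x,y)=Z_{x\oplus y}(H)/Z_\emptyset(H)$$
is the Ising correlation $\langle\sigma_x\sigma_y\rangle$ on $H$ with coupling $\tanh^{-1}\lambda$. By the Griffiths inequalities (see [9]), it is nondecreasing in $H$ and in $\lambda$, and
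$$g_H(x,y)\ge g_H(x,z)\,g_H(z,y),\qquad \lambda^{\operatorname{dist}_H(x,y)}\le g_H(x,y)\le1.\tag{2.1}$$
In particular, moving $x$ along an edge changes $g_H(x,y)$ by a factor of at most $1/\lambda$. For infinite $H$ we take the increasing limit, and we write $g=g_{\mathbb Z^d}$.

By (2.1), the limit $\nu(x)=-\lim_k\frac1k\log g(0,kx)$ exists and extends to a seminorm on $\mathbb R^d$ with the symmetries of the lattice. Let $\mu=\nu(e_1)$, and let $|x|$ be the maximum norm. Then
$$g(x,y)\le e^{-\nu(y-x)},\qquad \mu|x|\le\nu(x)\le d\mu|x|,\qquad \mu\le\log(1/\lambda).\tag{2.2}$$
We have $\mu>0$ exactly when $\lambda$ is below the Ising critical value $\lambda_c$ [2, 25]. We will also use the following inequality of Ding, Song and Sun [8, Corollary 1.3].

**THEOREM 2.1.** *In a ferromagnetic Ising model on a finite graph $H$ with arbitrary external fields, the covariance of $\sigma_x$ and $\sigma_y$ is at most the zero-field correlation $g_H(x,y)$.*

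**2.2 Cycle bases.** The set $\mathcal E$ is a vector space of dimension $m-n+1$ over $\mathbb F_2$, and a *cycle basis* is a basis of it. As in [27], $G_d(s)$ is the grid on $\{1,\dots,s\}^d$, and $G_d^p(s)$ is the torus obtained from it by adding the wrap-around edges. We assume $d\ge2$ and $s\ge2$, with $s\ge5$ for the torus. In either graph, $\mathcal Q$ denotes the set of all 4-cycles.

On the torus, the span of $\mathcal Q$ has $2^d$ cosets in $\mathcal E$, called *homology classes*. The class of $Y$ is determined by the parity of the number of its wrap-around edges in each direction.

For grids and tori we put $N=n/\lambda$, and we write $a\lesssim b$ if $a\le N^{O(1)}b$. Implicit constants depend only on $d$.

**2.3 Markov chains.** Given a family $\mathcal C$ of even subgraphs, the chain $\mathcal M(\mathcal C)$ of [27] picks $X\in\mathcal C$ uniformly and replaces the current state $Y$ by $Y\oplus X$ with probability $\frac12\min(1,w(Y\oplus X)/w(Y))$. It runs on a coset $\Omega$ of the span of $\mathcal C$, with stationary distribution $w/w(\Omega)$. Its *mixing time* $\tau$ is the time needed to come within total variation distance $1/4$ of this distribution from the worst initial state.

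For a real function $f$ on the set of *all* subgraphs of $G$, define
$$\|f\|^2=\sum_Yw(Y)f(Y)^2,\qquad U_Xf(Y)=f(Y\oplus X),\qquad D_{\mathcal C}(f)=\max_{X\in\mathcal C}\|f-U_Xf\|.$$
The operators $U_X$, for $X\subseteq E$, commute and satisfy $\|U_X\|\le\lambda^{-|X|/2}$. Hence $D_{\mathcal C}(U_Xf)\le\lambda^{-|X|/2}D_{\mathcal C}(f)$.

**LEMMA 2.1.** *Suppose that the elements of $\mathcal C$ have at most $L$ edges, and that every $f$ vanishing outside $\Omega$ satisfies*
$$\sum_{Y,W\in\Omega}w(Y)w(W)(f(Y)-f(W))^2\le\alpha\,w(\Omega)\,D_{\mathcal C}(f)^2.\tag{2.3}$$
*Then $\tau=O(\alpha|\mathcal C|\lambda^{-L}m\log(2/\lambda))$.*

*Proof.* The left side of (2.3) is $2w(\Omega)^2\operatorname{Var}f$. The Dirichlet form of $f$ is at least $\lambda^LD_{\mathcal C}(f)^2/(4|\mathcal C|w(\Omega))$. So the inverse spectral gap is at most $2\alpha|\mathcal C|\lambda^{-L}$. The chain is lazy and reversible, so $\tau$ is at most the inverse gap times $O(\log(4/\pi_{\min}))$ [16], where the least stationary probability $\pi_{\min}$ is at least $(\lambda/2)^m$. ∎

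## 3 Algorithm and Results

**3.1 The axial basis.** For $i<j$, let $X(x;i,j)$ be the 4-cycle with vertices $x,\ x+e_i,\ x+e_i+e_j,\ x+e_j$. The *axial basis* $\mathcal B_{\rm ax}$ of $G_d(s)$ consists of those $X(x;i,j)$ with $x_k=1$ for all $k<i$. It is modeled on the axial gauge of lattice gauge theory, and for $d=2$ it is the facial basis. Our algorithm is $\mathcal M(\mathcal B_{\rm ax})$.

**PROPOSITION 3.1.** *$\mathcal B_{\rm ax}$ is a cycle basis of $G_d(s)$, and $D_{\mathcal Q}(f)\lesssim D_{\mathcal B_{\rm ax}}(f)$ for every $f$.*

*Proof.* Suppose $X=X(x;i,j)\notin\mathcal B_{\rm ax}$, and let $k<i$ be least with $x_k>1$. Then $X$ and $X(x-e_k;i,j)$ are opposite faces of a unit 3-cube whose other four faces lie in $\mathcal B_{\rm ax}$. By induction, every 4-cycle is a sum of at most $4ds+1$ elements of $\mathcal B_{\rm ax}$, ordered so that each partial sum has at most 12 edges. Telescoping gives $D_{\mathcal Q}(f)\le(4ds+1)\lambda^{-6}D_{\mathcal B_{\rm ax}}(f)$.

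Since $\mathcal Q$ spans $\mathcal E$, so does $\mathcal B_{\rm ax}$. Its size is
$$\sum_{i=1}^{d-1}(d-i)s^{d-i-1}(s-1)^2=(d-1)s^d-ds^{d-1}+1=m-n+1.\qquad∎$$

**3.2 Our results.** Our main theorem is uniform in the temperature.

**THEOREM 3.1.** *For each $d\ge2$ there is a constant $C$ such that, for all $s\ge2$ and $\lambda\in(0,1]$, the chains $\mathcal M(\mathcal B_{\rm ax})$ and $\mathcal M(\mathcal Q)$ on the even subgraphs of $G_d(s)$ have mixing time at most $(n/\lambda)^{C\log n}$.*

Place a spin $\sigma_X=\pm1$ on every 4-cycle $X$ of $G_3(s)$, and give $\sigma$ probability proportional to $\exp(\beta\sum_{e\in E}\prod_{X\ni e}\sigma_X)$. On the dual lattice, this is $\mathbb Z_2$ gauge theory in a box with all exterior spins equal to $+1$. By Glauber dynamics we mean the lazy Metropolis chain that proposes to flip one uniformly chosen spin.

**COROLLARY 3.1.** *For all $\beta\ge0$, Glauber dynamics for this gauge theory has mixing time at most $\exp(C(\beta+\log n)\log n)$, where $C$ is an absolute constant.*

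At and above $\lambda_c$ we can treat other boundary conditions. Part (b) below concerns the additional moves suggested in [27, Section 6].

**THEOREM 3.2.** *Let $d\geq2$ and $\lambda_c\le\lambda\le1$. The following chains have mixing time at most $n^{C\log n}$, where $C$ depends only on $d$:*

*(a) $\mathcal M(\mathcal B_{\rm ax})$ on $\mathcal E_A(G_d(s))$, for any vertex set $A$ of even size;*

*(b) $\mathcal M(\mathcal Q)$ on any single homology class of $G_d^p(s)$.*

The simplest case of our method applies to general graphs.

**THEOREM 3.3.** *Let $\mathcal B$ be the fundamental cycle basis of a breadth-first search tree of a connected graph $G$. Then $\mathcal M(\mathcal B)$ mixes on $\mathcal E$ in time $O(m^4n\,\lambda^{-4\operatorname{diam}(G)-1}\log(2/\lambda))$.*

Thus on graphs of logarithmic diameter, such as expanders, some fundamental basis is rapidly mixing for every fixed $\lambda$.

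**3.3 Techniques and consequences.** To compare our chain with the worm, we extend a function on even subgraphs to subgraphs with two odd vertices $x,y$, by adding a path from $x$ to $y$. A fixed path has too little entropy and would cost an exponential factor. We therefore draw the path from a second, independent subgraph. A switching argument in the style of [11, 1] shows that this costs at most $1/g(x,y)$, whatever subgraph is already present. The canonical paths of [15, 7] have exactly this factor to spare.

It remains to move the added path as $x$ moves. We cut the box in half and replace the path by one path in each half. Each of these is itself drawn by a worm in a smaller box, so induction applies. We lose a polynomial factor at each of $O(\log n)$ scales. This accounting resembles that of [22, 18], but it needs neither monotone dynamics nor planarity.

The only equilibrium input is that $g_B(x,y)$ is within a polynomial factor of $e^{-\nu(y-x)}$ in boxes $B$ of bounded aspect ratio. For fixed $\lambda<\lambda_c$ in infinite volume, bounds of this type are studied in [3], and sharp asymptotics are known [6]. We need the bound uniformly through the critical point and up to the corners of the box, so we prove it here.

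## 4 Correlations in a box

A *box* is the subgraph of $G_d(s)$ induced by a product of intervals. We measure its sides by their numbers of vertices, and call it *balanced* if its longest side is at most three times its shortest.

**THEOREM 4.1.** *If $B$ is a balanced box and $x,y\in B$, then $g_B(x,y)\le e^{-\nu(y-x)}\lesssim g_B(x,y)$.*

The first inequality follows from (2.2). We prove the second for $\mathbb Z^d$, then for orthants, and finally for boxes.

**4.1 The whole lattice.** We first recall the random-line expansion (see [1, 23]). Fix an ordering of the edges of $\mathbb Z^d$. Let $H\subset\mathbb Z^d$ be finite and $W\in\mathcal E_{x\oplus y}(H)$. Starting at $x$, examine the unexamined edges at the current vertex in order until one is found in $W$, and cross it. Repeat until $y$ is reached. By parity the walk never gets stuck. A trail $\gamma$ that can arise in this way is an *$x$–$y$ backbone*. It determines the set $\bar\gamma$ of examined edges, and $W\setminus\bar\gamma$ can be any even subgraph of $H-\bar\gamma$. Hence
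$$g_H(x,y)=\sum_\gamma\rho_H(\gamma),\qquad \rho_H(\gamma)=\lambda^{|\gamma|}Z_\emptyset(H-\bar\gamma)/Z_\emptyset(H).$$
For a cube $\Lambda$, let $\partial\Lambda$ be the set of its vertices with a neighbor outside $\Lambda$. Part (b) of the next lemma is a form of the Simon–Lieb inequality [25, 17].

**LEMMA 4.1.** *(a) The $x$–$y$ backbones that visit $z_1,\dots,z_k$ in this order have total weight at most $g_H(x,z_1)g_H(z_1,z_2)\cdots g_H(z_k,y)$.*

*(b) Let $H\subseteq\mathbb Z^d$ be finite or infinite, and let $\Lambda$ be a cube containing $x$. Then*
$$g_H(x,y)\le g_{H\cap\Lambda}(x,y)+\sum_{z\in H\cap\partial\Lambda}g_{H\cap\Lambda}(x,z)\,g_H(z,y),$$
*where the first term is zero if $y\notin\Lambda$.*

*Proof.* Cut $\gamma$ at its first visit to $z$. The first part $\gamma_1$ is an $x$–$z$ backbone of $H$, the second part $\gamma_2$ is a $z$–$y$ backbone of $H-\bar\gamma_1$, and $\rho_H(\gamma)=\rho_H(\gamma_1)\rho_{H-\bar\gamma_1}(\gamma_2)$. Induction and monotonicity in $H$ give (a).

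For (b) we may assume $H$ is finite. A backbone that avoids $\partial\Lambda$, except possibly at its last vertex, is also a backbone of $H\cap\Lambda$ with the same examined edges. Its weight there is at least as large, because $Z_\emptyset(H)/Z_\emptyset(H-uv)=1+\lambda g_{H-uv}(u,v)$ is nondecreasing in $H$. Now cut each backbone that meets $\partial\Lambda$ at its first visit. ∎

The next proof borrows Burago's device for halving a path in a periodic metric [5]. We use the Hobby–Rice theorem [14]: for an integrable $v:[0,T]\to\mathbb R^d$, there are $0=t_0\le t_1\le\dots\le t_{d+1}=T$ with $\sum_i(-1)^i\int_{t_{i-1}}^{t_i}v=0$.

**LEMMA 4.2.** *If $\mu>0$ and $M\ge\max(2,1/\lambda,1/\mu,|x|)$, then $g(0,x)\ge M^{-O(1)}e^{-\nu(x)}$.*

*Proof.* Apply the Hobby–Rice theorem to the velocity of a backbone from $0$ to $2x$, and round the times down to integers. This cuts the backbone into pieces with displacements $u_1,\dots,u_{d+1}$. Those of odd index sum to $x+\epsilon$ and those of even index sum to $x-\epsilon$, where $\|\epsilon\|_1\le d$. By Lemma 4.1(a) and passage to infinite volume,
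$$g(0,2x)\le\sum\prod_{i=1}^{d+1}g(0,u_i),$$
where the sum is over all such tuples. By (2.1), each term is at most $g(0,x+\epsilon)g(0,x-\epsilon)\le\lambda^{-2d}g(0,x)^2$.

By (2.2), the tuples with some $|u_i|>R$ contribute at most
$$e^{-R/(2M)}\Big(\sum_ue^{-|u|/(2M)}\Big)^{d+1}\le e^{-R/(2M)}M^{O(1)}.$$
When $R$ is a large constant times $M^3$, this is at most $M^{-2dM}\le g(0,x)^2$. Only $M^{O(1)}$ tuples remain, so $g(0,2x)\le M^{O(1)}g(0,x)^2$.

Thus $a(x)=-\log g(0,x)$ satisfies $a(x)\le\frac12a(2x)+O(\log M)$. Applying this to each $2^jx$, with $2^jM$ in place of $M$, gives
$$a(x)\le2^{-k}a(2^kx)+\sum_{j<k}2^{-j}\,O(\log(2^jM)).$$
Letting $k\to\infty$, we obtain $a(x)\le\nu(x)+O(\log M)$. ∎

**4.2 Walls.** An *orthant* is a product of $d$ sets, each of which is $\mathbb Z$ or a half-line.

**LEMMA 4.3.** *Let $x,y$ lie in an orthant $\mathcal O$. If $\mu>0$ and $M\ge\max(2,1/\lambda,1/\mu,|y-x|)$, then $g_{\mathcal O}(x,y)\ge M^{-O(1)}e^{-\nu(y-x)}$.*

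*Proof.* We induct on the number of half-lines, starting from Lemma 4.2. We may assume that $M$ exceeds a large constant. By symmetry, the last factor of $\mathcal O$ is an upward half-line. Raising its endpoint to the height of the lower of $x,y$ can only decrease $g_{\mathcal O}$. So we may take $\mathcal O=\mathcal O'\times[0,\infty)$, $x=(u,0)$ and $y=(v,k)$, with $k\ge0$.

We will travel from $x$ to $y$ in three stages. Divide the segment from $u$ to $v$ into thirds and round down, obtaining $u=u_0,u_1,u_2,u_3=v$ in $\mathcal O'$. For $i=1,2,3$, put
$$q_i(j)=g_{\mathcal O'\times\mathbb Z}\big((u_{i-1},0),(u_i,j)\big),\qquad p_i(a,b)=g_{\mathcal O}\big((u_{i-1},a),(u_i,b)\big).$$
Each $q_i$ is even. We claim that for $a,b\ge0$,
$$p_i(a,b)\ge q_i(a-b)-q_i(a+b+2).\tag{4.1}$$
To see this, take a finite part of $\mathcal O'\times\mathbb Z$ that is symmetric about height $-1$, and condition on the spins at that height. The two halves become independent mirror images. The right side of (4.1) is therefore the expected conditional covariance of the spins at $(u_{i-1},a)$ and $(u_i,b)$. Theorem 2.1 and passage to the limit give the claim.

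Let $\varphi(j)=\nu\big((v-u)/3,\,j\big)$ for real $j$. This function is even, convex and $(\log M)$-Lipschitz, and $\varphi(j)\ge\mu|j|$. By (2.2) and the inductive hypothesis, there is a constant $c\ge0$ such that
$$q_i(j)\le M^ce^{-\varphi(j)}\ \text{ for all }j,\qquad q_i(j)\ge M^{-c}e^{-\varphi(j)}\ \text{ for }|j|\le M^3.$$
Put $t=k/3$ and $\eta=6c+6$, and define $h\ge1$ by $\varphi(t+h)=\varphi(t)+\eta\log M$. Then $t+h\le dM+\eta M\log M<M^3-1$. By convexity,
$$\varphi(t+h+\theta h)\ge\varphi(t+h)+\theta\eta\log M\qquad(\theta\ge0).\tag{4.2}$$
Call a number *large* if it is at least $M^{-O(1)}e^{-\varphi(t)}$. Since $3\varphi(t)=\nu(y-x)$, it suffices by (2.1) to find heights $a,b$ for which $p_1(0,a)$, $p_2(a,b)$ and $p_3(b,k)$ are all large. There are two kinds of stage.

*Leaving the wall.* Sum $q_i(j)-q_i(j+2)$ over $j=j_0,j_0+2,\dots$ up to $t+4h/3$, where $j_0=\lceil t+h\rceil$. The sum telescopes. We have $q_i(j_0)\ge M^{-c-1}e^{-\varphi(t+h)}$, while (4.2) gives $q_i(j)\le M^{-c-2}e^{-\varphi(t+h)}$ for $j>t+4h/3$. So the sum is large. It has at most $M^3$ terms, so $q_i(j_i)-q_i(j_i+2)$ is large for some $j_i\in[t+h,\,t+4h/3]$. By (4.1), both $p_1(0,j_1)$ and $p_3(k+j_3,k)\ge p_3(j_3,0)$ are large.

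*Staying away from the wall.* Suppose that
$$|a-b|\le t+h\quad\text{and}\quad a+b\ge t+2h.\tag{4.3}$$
Then $q_i(a-b)\ge M^{-c}e^{-\varphi(t+h)}$, and (4.2) gives $q_i(a+b+2)\le M^{c-\eta}e^{-\varphi(t+h)}$. So $p_i(a,b)$ is large by (4.1).

Now take $a=j_1$. If $k\le h$, take $b=k+j_3$. Then $|a-b|\le k+h/3\le t+h$ and $a+b\ge2t+2h$, so $(a,b)$ satisfies (4.3).

If $k>h$, take $b=\max(a,\lceil2t\rceil)$. Then $0\le b-a\le t$ and $a+b\ge2t+2h$. Also $-t\le b-k\le t+h/3$ and $b+k\ge t+2h$. So both $(a,b)$ and $(b,k)$ satisfy (4.3). ∎

*Proof of Theorem 4.1.* Let $C_1$ be such that Lemma 4.3 with $M=N^3$ gives the factor $N^{-C_1}$, and fix an integer $K\ge C_1+d+2$. Let $\ell$ be the shortest side of $B$, and let $r=\lfloor(\ell-1)/(2K)\rfloor$. If $r=0$, then $B$ has bounded size and (2.1) suffices.

Otherwise $|y-x|\le12Kr$. Divide the segment from $x$ to $y$ into $12K$ equal parts and round the division points down. Rounding increases the total $\nu$-length by $O(\log N)$. By (2.1), we may therefore assume $|y-x|\le r$.

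Let $\Lambda$ be the cube of radius $Kr$ about $x$. Its side is at most $\ell$, so $B\cap\Lambda=\mathcal O\cap\Lambda$ for some orthant $\mathcal O$. Consider any edge weight $\lambda'\ge N^{-3}$ with $\mu'r\ge\log N$, where primes denote quantities computed at $\lambda'$. Lemmas 4.1(b) and 4.3 give
$$g'_B(x,y)\ge N^{-C_1}e^{-\nu'(y-x)}-ne^{-K\mu'r}\ge\tfrac12N^{-C_1}e^{-\nu'(y-x)},\tag{4.4}$$
where the last step uses $\nu'(y-x)\le d\mu'r$. If $\mu r\ge\log N$, we take $\lambda'=\lambda$ and are done.

Suppose instead that $\mu r<\log N$. Let $\Lambda_r$ be the cube of radius $r$ about $0$, and let $\psi(\lambda')=\sum_{z\in\partial\Lambda_r}g'_{\Lambda_r}(0,z)$, a continuous function of $\lambda'$. Iterating Lemma 4.1(b) gives $g'(0,z)\le\psi(\lambda')^k$ whenever $|z|>kr$. Together with (2.2), this shows
$$e^{-\mu'r}\le\psi(\lambda')\le ne^{-\mu'r}.$$
Also $\psi(\lambda')\le2dn\lambda'$, as one sees by deleting an edge at $0$ from each subgraph in $\mathcal E_{0\oplus z}(\Lambda_r)$. Since $\psi(\lambda)>1/N$, there is a $\lambda'<\lambda$ with $\psi(\lambda')=1/N$. It satisfies $\lambda'\ge N^{-3}$ and $\log N\le\mu'r\le2\log N$. By monotonicity and (4.4), $g_B(x,y)\ge g'_B(x,y)\ge\frac12N^{-C_1-2d}$. ∎

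## 5 Simulating the worm with short cycles

In Sections 5.1 and 5.2, $G$ is any connected graph.

**5.1 Extensions.** Let $H$ be a connected subgraph of $G$ and let $y\in V(H)$. An *extension of $f$ over $H$ based at $y$* is a family $(F_x)_{x\in V(H)}$ of functions on the subgraphs of $G$ with $F_y=f$. Its *defect* is
$$\max\ g_H(x,y)^{1/2}\,\|F_x-U_{xx'}F_{x'}\|,$$
where the maximum is over ordered pairs $(x,x')$ with $xx'\in E(H)$. One should think of $F_x(Y)$ as the value assigned to $Y$ when the worm has its head at $x$ and its tail at $y$.

The next lemma is the canonical path argument of [15, 7] in this language.

**LEMMA 5.1.** *Suppose that $f$ has an extension over $G$ of defect at most $\delta$ based at each vertex. Then for every $A$ of even size,*
$$\sum_{Y,W\in\mathcal E_A}w(Y)w(W)(f(Y)-f(W))^2\le2m^2n\,\delta^2\max_{x,y}\frac{Z_{A\oplus x\oplus y}}{g_G(x,y)}.$$
*For $A=\emptyset$ the maximum equals $Z_\emptyset$.*

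*Proof.* Let $F^y$ be the extension based at $y$, and let $\Delta^y_{xx'}=F^y_x-U_{xx'}F^y_{x'}$. For each even subgraph, fix an ordered decomposition into edge-disjoint cycles, each with a starting vertex and a direction. Transform $Y$ into $W$ by flipping the edges of $Y\oplus W$ in the resulting order.

Consider the step from $x$ to $x'$ on a cycle starting at $y$, and let $Y_1$ be the subgraph just before this step. Since $F^y_y=f$, the terms $\Delta^y_{xx'}(Y_1)$ sum to $f(Y)-f(W)$. There are at most $m$ of them.

The subgraph $W_1=Y_1\oplus Y\oplus W$ lies in $\mathcal E_{A\oplus x\oplus y}$ and satisfies $w(Y_1)w(W_1)=w(Y)w(W)$. Moreover, $(Y_1,W_1,x,x')$ determines $Y\oplus W$ and the edges already flipped, so it determines $(Y,W)$. By Cauchy–Schwarz, the sum in the lemma is at most
$$m\sum_y\sum_{(x,x')}Z_{A\oplus x\oplus y}\,\|\Delta^y_{xx'}\|^2.$$
This has $2mn$ terms, and $\|\Delta^y_{xx'}\|^2\le\delta^2/g_G(x,y)$. ∎

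*Proof of Theorem 3.3.* Let $P_{xy}$ be the tree path from $x$ to $y$, which has at most $2\operatorname{diam}(G)$ edges, and put $F_x=U_{P_{xy}}f$. If $xx'$ is a tree edge, then $F_x=U_{xx'}F_{x'}$. Otherwise $F_x-U_{xx'}F_{x'}=U_{P_{xy}}(f-U_Xf)$, where $X$ is the fundamental cycle of $xx'$. So the defect is at most $\lambda^{-\operatorname{diam}(G)}D_{\mathcal B}(f)$. Apply Lemma 5.1, and then Lemma 2.1 with $L=2\operatorname{diam}(G)+1$. ∎

**5.2 Inserting a path.** Let $H$ be a connected subgraph of $G$ and let $x,y\in V(H)$. Given $Y\subseteq E$, we construct a random path $\Gamma$ as follows.

1. Choose $W\in\mathcal E_{x\oplus y}(H)$ with probability proportional to $w(W)$.
2. Form $\omega$ from $(Y\cap E(H))\cup W$ by adding each other edge of $H$ independently with probability $\lambda^2$.
3. Let $\Gamma$ be a simple path between $x$ and $y$ in $\omega$, chosen by a fixed rule that depends only on $\omega$ and $\{x,y\}$.

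Such a path exists because $W$ contains one. The graph $\omega$ is modeled on the description of the double random current by two subgraphs (see [12]). Define
$$T^H_{xy}f(Y)=\mathbb E\,f(Y\oplus\Gamma).$$
Then $T^H_{xy}=T^H_{yx}$, and $T^H_{yy}$ is the identity. The operator reads and changes only edges of $H$. It therefore commutes with $U_e$ for $e\notin E(H)$, and with the operators $T^{H'}$ of any subgraph $H'$ that is edge-disjoint from $H$. We omit the superscript when it is clear.

For a vertex $z$ of $\Gamma$, let $\Gamma_z$ be the part of $\Gamma$ from $x$ to $z$.

**LEMMA 5.2.** *For every $z\in V(H)$ and every function $h\ge0$,*
$$g_H(x,y)\sum_Yw(Y)\,\mathbb E\big[\mathbf 1_{z\in\Gamma}\,h(Y\oplus\Gamma_z)\big]\le g_H(z,y)\sum_Yw(Y)h(Y).$$
*In particular, $\|T_{xy}\|\le g_H(x,y)^{-1/2}$.*

*Proof.* We may fix $Y$ outside $H$, and so assume $Y\subseteq E(H)$. After multiplication by $Z_\emptyset(H)$, the left side is a sum over triples $(Y,W,\omega)$ with $Y\cup W\subseteq\omega$. Each triple has weight
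$$\lambda^{|Y|+|W|}\,\lambda^{2|\omega\setminus(Y\cup W)|}(1-\lambda^2)^{|E(H)\setminus\omega|}=\lambda^{2|\omega|-|Y\oplus W|}(1-\lambda^2)^{|E(H)\setminus\omega|}.$$
On triples with $z\in\Gamma$, consider the map
$$(Y,W,\omega)\mapsto(Y',W',\omega)=(Y\oplus\Gamma_z,\ W\oplus\Gamma_z,\ \omega).$$
It is injective because $\omega$ determines $\Gamma_z$. It preserves the weight because $Y'\oplus W'=Y\oplus W$. Moreover $Y'\cup W'\subseteq\omega$ and $W'\in\mathcal E_{z\oplus y}(H)$. Summing $h(Y')$ against the weights of all triples with these two properties gives $Z_{z\oplus y}(H)\sum_{Y'}w(Y')h(Y')$. This proves the inequality.

For the norm bound, take $z=y$ and $h=f^2$, and use Jensen's inequality. ∎

Next we show that every extension of small defect is close to the one given by $T$.

**LEMMA 5.3.** *If $F$ is an extension over $H$ based at $y$ with defect at most $\delta$, then*
$$g_H(x,y)^{1/2}\,\|F_x-T_{xy}F_y\|\le2m\delta\qquad\text{for all }x\in V(H).$$

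*Proof.* Let $\Delta_{zz'}=F_z-U_{zz'}F_{z'}$. Telescoping along $\Gamma$ gives
$$|F_x(Y)-T_{xy}F_y(Y)|\le\sum_{(z,z')}\mathbb E\big[\mathbf 1_{z\in\Gamma}\,|\Delta_{zz'}(Y\oplus\Gamma_z)|\big],$$
where the sum is over the at most $2m$ directed edges of $H$. By Jensen's inequality and Lemma 5.2, each summand, as a function of $Y$, has squared norm at most
$$\frac{g_H(z,y)}{g_H(x,y)}\|\Delta_{zz'}\|^2\le\frac{\delta^2}{g_H(x,y)}.\qquad∎$$

**LEMMA 5.4.** *Suppose that $f$ has an extension over $H$ based at $y$ with defect at most $\delta$. Let $xx'\in E(H)$ and $e\in E$. Then each of the following has norm at most $5m\lambda^{-1}\delta\,g_H(x,y)^{-1/2}$:*

*(a) $T_{xy}f-U_{xx'}T_{x'y}f$;*

*(b) $T_{xy}f-T_{x'y}U_{xx'}f$;*

*(c) $U_eT_{xy}f-T_{xy}U_ef$.*

*Proof.* Let $F$ be the extension. For any edge $e$, the family $(U_eF_z)_z$ is an extension of $U_ef$ with defect at most $\lambda^{-1/2}\delta$. Apply Lemma 5.3 to these extensions, and use $g_H(x',y)\ge\lambda g_H(x,y)$. Parts (a) and (b) follow from the triangle inequality with intermediate terms $F_x$ and $U_{xx'}F_{x'}$. Part (c) follows with intermediate term $U_eF_x$. ∎

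**5.3 Bisecting the grid.** Now let $G$ be $G_d(s)$ or $G^p_d(s)$, and write $D=D_{\mathcal Q}$. A box $B$ is *$\kappa$-extendable* if every $f$ has an extension over $B$ of defect at most $\kappa D(f)$ based at each $y\in B$. Here $f$ ranges over functions on all subgraphs of $G$, whatever their odd vertices. This generality is what makes the induction possible.

If $B$ is balanced with longest side $\ell\ge2$, we *bisect* it by cutting that side into parts of sizes $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. The two resulting boxes are vertex-disjoint, and they are balanced because $\lfloor\ell/2\rfloor\ge\ell/3$.

**LEMMA 5.5.** *There is a constant $C=C(d)$ such that, if both halves of a balanced box $B$ are $\kappa$-extendable and $\kappa\ge1$, then $B$ is $N^C\kappa$-extendable.*

*Proof.* Fix $f$ and $y$, and name the halves $B_1,B_2$ so that $y\in B_2$. Let $\Phi$ be the face of $B_1$ adjacent to $B_2$. For $z\in\Phi$, let $\hat z$ be its neighbor in $B_2$. For $x\in B_1$, put
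$$S_{x,z}=T^{B_1}_{xz}\,T^{B_2}_{\hat zy}\,U_{z\hat z}.$$
The three factors commute. Together they insert a path from $x$ to $y$ that crosses between the halves at $z\hat z$.

Let $\zeta(x)$ be the point where the real segment from $x$ to $y$ meets the hyperplane of $\Phi$. Let $z(x)\in\Phi$ be obtained by rounding its coordinates down. Define
$$F_x=S_{x,z(x)}f\quad(x\in B_1),\qquad F_x=T^{B_2}_{xy}f\quad(x\in B_2).$$
Then $F_y=f$. Fix adjacent $x,x'\in B$, and write $f_1\approx f_2$ if
$$g_B(x,y)^{1/2}\,\|f_1-f_2\|\lesssim\kappa D(f).$$
We must show that $F_x\approx U_{xx'}F_{x'}$.

If $x,x'\in B_2$, this follows from Lemma 5.4(a), since $g_B(x,y)\lesssim g_{B_2}(x,y)$ by Theorem 4.1. If $x$ and $x'$ lie in different halves, then $F_x=U_{xx'}F_{x'}$ exactly, because $z(v)=v$ for $v\in\Phi$.

So assume $x,x'\in B_1$. The convex function $\zeta\mapsto\nu(\zeta-x)+\nu(y-\zeta)$ equals $\nu(y-x)$ at $\zeta(x)$ and is at most $\nu(y-x)+2\mu$ at $\zeta(x')$. The latter bound therefore holds on the segment between these two points. By rounding that segment, we obtain a path in $\Phi$ from $z(x)$ to $z(x')$ with at most $n$ edges, all of whose vertices are within maximum-norm distance 1 of the segment. Each vertex $z$ of this path satisfies
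$$\nu(z-x)+\nu(y-\hat z)\le\nu(y-x)+O(\mu).$$
Since $e^\mu\le N$, Theorem 4.1 gives
$$g_B(x,y)\lesssim g_{B_1}(x,z)\,g_{B_2}(\hat z,y).\tag{5.1}$$

We use (5.1) as follows. Apply Lemma 5.4 in one half to a function $U_Jf$ with $|J|\le2$, for which $D(U_Jf)\lesssim D(f)$. Then apply the operator $T$ of the other half, and bound its norm by Lemma 5.2. The resulting error has norm
$$\lesssim\kappa D(f)\,g_{B_1}(x,z)^{-1/2}\,g_{B_2}(\hat z,y)^{-1/2},$$
so it is $\approx0$ by (5.1). Note that $\kappa$ enters only once. Moving $z$ or $\hat z$ by one edge in this bound costs only a factor $\lambda^{-1/2}$.

Let $z,t$ be consecutive vertices of the path, and let $X$ be the 4-cycle $z\,t\,\hat t\,\hat z$. Using Lemma 5.4(b) first in $B_1$, with base $x$, and then in $B_2$, with base $y$, we get
$$\begin{aligned}
S_{x,z}f&=T_{\hat zy}\,T_{xz}\,U_{z\hat z}f\\
&\approx T_{\hat zy}\,T_{xt}\,U_{zt}U_{z\hat z}f\;=\;T_{xt}\,T_{\hat zy}\,U_{zt}U_{z\hat z}f\\
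&\approx T_{xt}\,T_{\hat ty}\,U_{\hat z\hat t}U_{zt}U_{z\hat z}f\;=\;S_{x,t}\,U_Xf\\
&\approx S_{x,t}f.
\end{aligned}$$
The last step uses $\|U_Xf-f\|\le D(f)$, Lemma 5.2 and (5.1).

Adding these errors along the path gives $F_x\approx S_{x,z}f$ for $z=z(x')$. Finally, Lemma 5.4(a) in $B_1$, with base $z$, gives
$$S_{x,z}f\approx T_{\hat zy}\,U_{xx'}\,T_{x'z}\,U_{z\hat z}f=U_{xx'}F_{x'}.\qquad∎$$

*Proof of Theorem 3.1.* A single vertex is 1-extendable, and at most $d\lceil\log_2s\rceil$ rounds of bisection reduce $G_d(s)$ to single vertices. By Lemma 5.5,
$$G_d(s)\text{ is }N^{O(\log n)}\text{-extendable.}\tag{5.2}$$
Lemma 5.1 now gives (2.3) for $\Omega=\mathcal E$ and $\mathcal C=\mathcal Q$, with $\alpha=N^{O(\log n)}$. By Proposition 3.1, the same holds for $\mathcal C=\mathcal B_{\rm ax}$. Apply Lemma 2.1. ∎

*Proof of Theorem 3.2(a).* For $\lambda\ge\lambda_c$ we have $\nu=0$ and $N=O(n)$. So $g_G(x,y)\ge n^{-O(1)}$ by Theorem 4.1. The operator $T^G_{xy}$ maps the indicator of $\mathcal E_A$ to the indicator of $\mathcal E_{A\oplus x\oplus y}$. Hence Lemma 5.2 gives $Z_{A\oplus x\oplus y}\le Z_A/g_G(x,y)$. The maximum in Lemma 5.1 is therefore $\lesssim Z_A$, and we conclude as in the previous proof. ∎

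*Proof of Corollary 3.1.* Let $Y(\sigma)$ be the sum of the 4-cycles with spin $-1$. Then $\sigma$ has probability proportional to $\lambda^{|Y(\sigma)|}$, where $\lambda=e^{-2\beta}$. For a function $F$ of $\sigma$, put $f(Y)=\mathbb E[F\mid Y]$ and
$$I=\max_{X\in\mathcal Q}\mathbb E\,(F(\sigma)-F(\sigma^X))^2,$$
where $\sigma^X$ is $\sigma$ with the spin at $X$ flipped.

Flipping $X$ maps the fiber over $Y$ bijectively to the fiber over $Y\oplus X$. So Jensen's inequality gives $\mathbb E(f-U_Xf)^2\le I$. The proof of Theorem 3.1 then yields $\operatorname{Var}f\le N^{O(\log n)}I$.

Given $Y$, the configuration $\sigma$ is uniform on a coset of the kernel of $\sigma\mapsto Y(\sigma)$. By the proof of Proposition 3.1, this kernel is spanned by the face sets of unit cubes, so we may choose a basis of such sets. The Poincaré inequality on the hypercube bounds $\operatorname{Var}(F\mid Y)$ by the sum, over this basis, of the mean squared change in $F$ when the six faces are flipped. Each single flip changes the weight by a factor of at most $\lambda^{-4}$. Hence $\mathbb E\operatorname{Var}(F\mid Y)\lesssim I$.

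It follows that $\operatorname{Var}F\le N^{O(\log n)}I$, and we finish as in Lemma 2.1. ∎

**5.4 The torus.** The wrap-around edges let the worm pass between homology classes. We therefore first extend a function from one class to all of them.

*Proof of Theorem 3.2(b).* Let $G=G_d^p(s)$, let $H=G_d(s)$, and write $T=T^H$. Statement (5.2) also holds inside the torus, by Lemma 5.5. Since $\nu=0$, we have $g_H\ge n^{-O(1)}$, and every $U_e$ and $T_{xy}$ has norm at most $n^{O(1)}$.

Let $f_0$ vanish outside a homology class $\Omega$. In this proof, $f_1\approx f_2$ means $\|f_1-f_2\|\le n^{O(\log n)}D(f_0)$. This relation is preserved by applying a bounded number of the operators $U_e$ and $T_{xy}$, and we never compose more than that. Call $f$ *smooth* if $U_Xf\approx f$ for all $X\in\mathcal Q$. Thus $f_0$ is smooth.

Let $f$ be smooth. Then $U_ef$ is smooth. By (5.2) and Lemma 5.4(c), $U_eT_{xy}f\approx T_{xy}U_ef$. Applying this to the four edges of a 4-cycle shows that $T_{xy}f$ is smooth too. By Lemma 5.4(a) and (c), both $F_z=T_{zy}f$ and $F_z=T_{uv}T_{zy}f$ satisfy $F_z\approx U_{zz'}F_{z'}$ on the edges of $H$. Apply Lemma 5.3 to the first family with an arbitrary base $z$, and to the second with base $y$. This gives
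$$T_{xz}T_{zy}f\approx T_{xy}f,\qquad T_{uv}T_{xy}f\approx T_{xy}T_{uv}f.\tag{5.3}$$
So on smooth functions, all of these operators commute up to $\approx$.

For a wrap-around edge $e=xx'$, put $J_e=U_eT_{xx'}$. By (5.3), $J_e^2f\approx f$ for smooth $f$. Suppose that the wrap-around edges $e=xx'$ and $e'=tt'$ are opposite sides of the 4-cycle $X=x\,t\,t'x'$. Two applications of Lemma 5.4(a) give
$$J_ef\approx U_eU_{xt}U_{x't'}T_{tt'}f=U_XJ_{e'}f\approx J_{e'}f.$$
Fix one wrap-around edge in each direction $i$, and call its operator $J_i$. Adding at most $n$ of the errors above shows that $J_ef\approx J_if$ for every wrap-around edge $e$ in direction $i$.

Now put $\tilde f=(1+J_1)\cdots(1+J_d)f_0$. This function is smooth, and $J_i\tilde f\approx\tilde f$ for all $i$. Since $J_i$ changes only the $i$th wrap-around parity, $\tilde f=f_0$ on $\Omega$.

The family $F_x=T_{xy}\tilde f$ is an extension of $\tilde f$ over $G$ with defect at most $n^{O(\log n)}D(f_0)$. For edges of $H$ this is Lemma 5.4(a), and for a wrap-around edge $e=xx'$ we have
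$$U_eF_{x'}\approx U_eT_{x'x}T_{xy}\tilde f=J_eT_{xy}\tilde f\approx T_{xy}J_e\tilde f\approx F_x.$$
Apply Lemma 5.1 to $\tilde f$ with $A=\emptyset$, and keep only the pairs $Y,W\in\Omega$. The left side of (2.3) for $f_0$ is then at most $n^{O(\log n)}Z_\emptyset D(f_0)^2$.

Finally, $(1+J_1)\cdots(1+J_d)$ maps the indicator of $\Omega$ to the indicator of $\mathcal E$, so $Z_\emptyset\lesssim w(\Omega)$. Lemma 2.1 completes the proof. ∎

## 6 Conclusions and Future Work

On non-periodic grids, a suitable cycle basis avoids the exponential bottlenecks of [27] at every temperature. We have not proved rapid mixing on the grid, and our bound does not improve on the running time of [15].

We expect $\mathcal M(\mathcal B_{\rm ax})$ to mix in polynomial time for every fixed $d$ and $\lambda$. The extra logarithm in our exponent comes from the factor $N^C$ lost at each application of Lemma 5.5. In the plane at low temperature, a similar loss was reduced to a constant per scale in [10], and it would be interesting to do this at the three-dimensional critical point. We also leave open whether Theorem 3.2(b) holds for the trivial homology class when $\lambda<\lambda_c$.

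## References

[1] M. Aizenman. Geometric analysis of $\varphi^4$ fields and Ising models. *Comm. Math. Phys.*, 86:1–48, 1982.

[2] M. Aizenman, D. J. Barsky, and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 47:343–374, 1987.

[3] K. S. Alexander. Power-law corrections to exponential decay of connectivities and correlations in lattice models. *Ann. Probab.*, 29:92–122, 2001.

[4] T. Bergamaschi, R. Gheissari, and Y. Liu. Rapid mixing for Gibbs states within a logical sector: a dynamical view of self-correcting quantum memories. arXiv:2507.10976, 2025.

[5] D. Burago. Periodic metrics. *Adv. Soviet Math.*, 9:205–210, 1992.

[6] M. Campanino, D. Ioffe, and Y. Velenik. Ornstein–Zernike theory for finite range Ising models above $T_c$. *Probab. Theory Related Fields*, 125:305–349, 2003.

[7] A. Collevecchio, T. M. Garoni, T. Hyndman, and D. Tokarev. The worm process for the Ising model is rapidly mixing. *J. Stat. Phys.*, 164:1082–1102, 2016.

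[8] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*, 186:477–492, 2023.

[9] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems.* Cambridge University Press, 2017.

[10] S. Ganguly and R. Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.

[11] R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11:790–795, 1970.

[12] U. T. Hansen, B. Kjær, and F. R. Klausen. The uniform even subgraph and its connection to phase transitions of mathematical physics models. arXiv:2306.05130, 2023.

[13] U. T. Hansen and F. R. Klausen. The supercritical loop O(1) and random current models: uniqueness and mixing. arXiv:2603.28520, 2026.

[14] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16:665–670, 1965.

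[15] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 22:1087–1116, 1993.

[16] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times.* American Mathematical Society, 2009.

[17] E. H. Lieb. A refinement of Simon's correlation inequality. *Comm. Math. Phys.*, 77:127–135, 1980.

[18] E. Lubetzky, F. Martinelli, A. Sly, and F. L. Toninelli. Quasi-polynomial mixing of the 2D stochastic Ising model with "plus" boundary up to criticality. *J. Eur. Math. Soc.*, 15:339–386, 2013.

[19] E. Lubetzky and A. Sly. Critical Ising on the square lattice mixes in polynomial time. *Comm. Math. Phys.*, 313:815–836, 2012.

[20] A. Malacan. Slow and rapid mixing in $\mathbb Z_2$ hyperlattice gauge theory. arXiv:2611.19051, 2026.

[21] F. Martinelli and E. Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region I. *Comm. Math. Phys.*, 161:447–486, 1994.

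[22] F. Martinelli and F. L. Toninelli. On the mixing time of the 2D stochastic Ising model with "plus" boundary conditions at low temperature. *Comm. Math. Phys.*, 296:175–213, 2010.

[23] C.-E. Pfister and Y. Velenik. Interface, surface tension and reentrant pinning transition in the 2D Ising model. *Comm. Math. Phys.*, 204:269–312, 1999.

[24] N. Prokof'ev and B. Svistunov. Worm algorithms for classical statistical models. *Phys. Rev. Lett.*, 87:160601, 2001.

[25] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.*, 77:111–126, 1980.

[26] C. Stahl, B. Placke, V. Khemani, and Y. Li. Slow mixing and emergent one-form symmetries in three-dimensional $\mathbb Z_2$ gauge theory. arXiv:2601.06010, 2026.

[27] A. P. Streib and N. Streib. Cycle basis Markov chains for the Ising model. Manuscript, October 2016.

[28] F. J. Wegner. Duality in generalized Ising models and phase transitions without local order parameters. *J. Math. Phys.*, 12:2259–2272, 1971.
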